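# How Much Calibration Do Reliable Entropies Certify? Sharp Bounds via Proper Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy induced by a proper score is a model's own estimate of its loss. We ask how far from canonical calibration a model can be if this estimate is correct on average for every proper score. Over all finite label sets, the worst-case total variation distance to calibration is exactly $1/2$. If only kernel scores are checked, it is exactly $3/4$, which is what matching the label marginal already gives. The reason for the first constant is that models with correct entropies are precisely the exponential moving averages of stationary processes. We prove that this description is stable. With $d\ge4$ classes and entropies correct up to $\gamma$, the worst-case distance to such a moving average has the exact order $\min\{1,\sqrt{\gamma\log d}\}$. Consequently, the worst-case distance to calibration moves from $1/2$ to $3/4$ at the precision $\gamma\asymp1/\log d$.

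# 1 Introduction

## 1.1 Motivation

In the framework of Gruber (2025), a proper score induces an entropy, which estimates aleatoric uncertainty, and a calibration error, which assesses the predicted probabilities. That thesis reports a strong linear relation between kernel entropy and kernel score for image and audio generators. It lists the conditions for such an alignment, and the link between entropy and calibration, as open challenges. Its Theorem 1 provides one direction of the link: it assumes calibration and derives a guarantee for all entropies at once.

We study the opposite direction. Comparing entropy with loss only requires two averages, whereas canonical calibration conditions on a whole probability vector. It is therefore tempting to treat agreement of the two averages as evidence for calibration. This raises the following question.

> If a model's entropy matches its loss for every proper score, how miscalibrated can the model still be?

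## 1.2 Overview

The requirement that a model predicts its own losses is called decision outcome indistinguishability by Gopalan et al. (2023) and proper calibration by Okoroafor et al. (2025). We call its violation the *entropy gap*, to avoid confusion with the proper calibration errors in Gruber (2025).

For two classes, Okoroafor et al. (2025) show that the gap equals a threshold calibration error up to constants. It therefore vanishes exactly for calibrated models. Derr et al. (2025) also prove a binary equivalence and distinguish loss estimation from other meanings of calibration. Gollakota et al. (2025) relate loss prediction to multicalibration. Multiclass versions are used for omniprediction by Hu et al. (2026) and in arXiv:2612.32399. For more than two classes, we know of no earlier bound on the distance to calibration in terms of the gap.

Our **core contributions** are the following.

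- We identify the models with zero gap as exponential smoothers (Theorem 1). We determine the optimal stability of this identification, jointly in the gap and the number of classes (Theorems 2 and 5).
- We show that a zero gap certifies distance $1/2$ to calibration and no smaller constant (Theorem 3).
- We show that the corresponding constant for kernel scores is $3/4$. The same holds for all proper scores with an unbiased estimator from a fixed number of generations (Theorem 4). For approximately correct entropies, we locate the transition between the two constants (Corollary 1).

Several ingredients come from other areas. Representing divergence-free measures by stationary trajectories is classical (Stockbridge, 1990; Smirnov, 1994; Mañé, 1996), and Theorem 1 is an instance of this principle. The potential in Lemma 2 is a standard device of weak KAM theory (Fathi and Siconolfi, 2004). Cepedello Boiso (1998) approximates Lipschitz functions by differences of convex functions via infimal convolution, and uses trees as obstructions. Telescoping an entropy across scales appears in Peng (2025) and Fishelson et al. (2025). Mannor et al. (2007) study the calibration of moving-average forecasts. Limited independence via random polynomials is due to Joffe (1974).

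## 1.3 Preliminaries

Let $\mathcal Y$ be a set of $d\ge2$ classes, and let $\Delta$ be its probability simplex with vertices $e_y$. We write $\|p-r\|=\frac12\sum_y|p(y)-r(y)|$ for the total variation distance. Lipschitz constants on $\Delta$ refer to this distance. For every $B\subseteq\mathcal Y$,
$$1-\|p-r\|=\sum_y\min\{p(y),r(y)\}\le r(B)+p(B^c).\tag{1}$$

All quantities below depend on a predictor $f$ only through the law $\pi$ of $(P,Y)=(f(X),Y)$. We therefore call any law on $\Delta\times\mathcal Y$ a **model**. The set of **canonically calibrated** models, those with $\mathbb E[e_Y\mid P]=P$, is denoted by $\mathcal C$.

For a function $w$ on $\Delta\times\mathcal Y$ and $q\in\Delta$, put $w(p,q)=\sum_yq(y)w(p,y)$. For differentiable $F$, put $\partial_yF(p)=\langle\nabla F(p),e_y-p\rangle$.

**Definition 1** (Gneiting and Raftery, 2007)**.** A bounded Borel function $S$ on $\Delta\times\mathcal Y$ is a **proper score** if $S(q,q)\le S(p,q)$ for all $p,q\in\Delta$. Its **entropy** is $H(p)=S(p,p)$.

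The entropy is concave, and it is 1-Lipschitz if $S$ has values in $[0,1]$. Given a positive semi-definite kernel with feature map $\phi$, let $\mu_p=\sum_yp(y)\phi(y)$. The **kernel score** is $\|\mu_p\|_{\mathcal H}^2-2\langle\mu_p,\phi(y)\rangle_{\mathcal H}$. If $\mu_p$ never vanishes, the **kernel spherical score** is $-\langle\mu_p,\phi(y)\rangle_{\mathcal H}/\|\mu_p\|_{\mathcal H}$.

**Definition 2** (cf. Okoroafor et al., 2025)**.** Put $\operatorname{Gap}_S(\pi)=\mathbb E[S(P,Y)-H(P)]$. The **entropy gap** $\operatorname{Gap}(\pi)$ is the supremum of $|\operatorname{Gap}_S(\pi)|$ over proper scores with values in $[0,1]$.

**Definition 3** (cf. Błasiok et al., 2023)**.** For a set $\mathcal A$ of models, $\operatorname{dist}(\pi,\mathcal A)$ is the infimum of $\mathbb E\|P-P'\|$ over triples $(P,P',Y)$ such that $(P,Y)\sim\pi$ and the law of $(P',Y)$ is in $\mathcal A$.

For $\mathcal A=\mathcal C$, this is the lower distance to calibration. Gluing two triples gives
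$$\operatorname{dist}(\pi,\mathcal C)\le\operatorname{dist}(\pi,\mathcal A)+\sup_{\pi'\in\mathcal A}\operatorname{dist}(\pi',\mathcal C).\tag{2}$$

# 2 Reliable Entropies via Exponential Smoothing

In this section, we first describe the models with zero gap and then those with a small gap.

## 2.1 Exponential Smoothers

Call a path $(p_t)_{t\in\mathbb R}$ in $\Delta$ **admissible** if $p_{t+h}\ge e^{-h}p_t$ coordinatewise for all $t$ and all $h\ge0$. Then
$$\|p_{t+h}-p_t\|\le1-e^{-h}.\tag{3}$$
The path is thus Lipschitz, and $q_t:=p_t+\dot p_t$ lies in $\Delta$ for almost every $t$. Solving for $p_t$ gives
$$p_t=\int_0^\infty e^{-s}q_{t-s}\,ds.\tag{4}$$
Conversely, (4) turns every measurable $\Delta$-valued function $q$ into an admissible path.

**Definition 4.** A model is an **exponential smoother** if it arises as follows. Draw an admissible path from a law invariant under time shifts, draw $t$ uniformly from $[0,1]$, set $P=p_t$, and draw $Y\sim q_t$. The set of these models is $\mathcal E$.

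In words, the label is drawn from the present distribution, while the prediction averages past distributions. Constant paths give exactly the calibrated models.

**Lemma 1.** *The set $\mathcal E$ is convex and weakly compact. For every model in $\mathcal E$ and every continuously differentiable $F$,*
$$\mathbb E\,\partial_YF(P)=0.\tag{5}$$
*For every admissible path and every proper score, $t\mapsto H(p_t)$ is Lipschitz, and almost everywhere*
$$\tfrac{d}{dt}H(p_t)=S(p_t,q_t)-H(p_t).\tag{6}$$

*Proof.* By (3) and the Arzelà–Ascoli theorem, the admissible paths form a compact metrizable space under locally uniform convergence. The shift-invariant laws on it form a compact convex set. For continuous $w$, the functional $\int_0^1w(p_t,q_t)\,dt$ is continuous, because uniform convergence of $p$ implies weak $L^2$ convergence of $q$. Hence $\mathcal E$ is a continuous affine image of a compact convex set.

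The left side of (5) is $\mathbb E[F(p_1)-F(p_0)]$, which vanishes by stationarity.

Since $S$ is bounded, $H$ is Lipschitz. The function $s\mapsto S(p_t,p_s)-H(p_s)$ is nonnegative and vanishes at $s=t$. Its derivative there is zero whenever it exists, which gives (6). ∎

The next lemma turns any test that separates a model from $\mathcal E$ into a potential on the simplex. For a given label $y$, write $\Phi_hp=e^{-h}p+(1-e^{-h})e_y$. Let $\mathcal W$ be the set of functions $w(p,y)$ that are 1-Lipschitz in $p$, and put $c(w)=\max_{\pi'\in\mathcal E}\mathbb E_{\pi'}w$.

**Lemma 2.** *For every model,*
$$\operatorname{dist}(\pi,\mathcal E)=\sup_{w\in\mathcal W}\big(\mathbb E_\pi w-c(w)\big).\tag{7}$$
*For every $w\in\mathcal W$ and $b>c(w)$, there is a 1-Lipschitz $V\colon\Delta\to\mathbb R$ such that, for all $p$, $y$ and $h\ge0$,*
$$V(p)-V(\Phi_hp)\ge\int_0^h\big(w(\Phi_tp,y)-b\big)\,dt.\tag{8}$$

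*Proof.* Apply Kantorovich–Rubinstein duality separately for each label. It shows that $\sup_{w\in\mathcal W}(\mathbb E_\pi w-\mathbb E_{\pi'}w)$ is the least value of $\mathbb E\|P-P'\|$ among couplings of $\pi$ and $\pi'$ with a common label. The supremum is infinite if the label marginals differ. The expression inside it is affine and continuous in each of $w$ and $\pi'$, both sets are convex, and $\mathcal E$ is compact. The minimax theorem of Sion (1958) therefore lets us exchange the minimum over $\pi'$ with the supremum, which gives (7).

Define
$$V(p)=\sup\int_0^T\big(w(p_t,q_t)-b\big)\,dt,$$
where the supremum is over $T\ge0$ and measurable $q\colon[0,T]\to\Delta$, with $p_0=p$ and $\dot p_t=q_t-p_t$.

Suppose $V(p)=\infty$. Since $w$ is bounded, there are paths of lengths $T_n\to\infty$ on which the time average of $w(p_t,q_t)$ is at least $b$. Extend each path by constants to $\mathbb R$, and shift it by a uniform time in $[0,T_n]$. Any weak limit point of the resulting laws is shift-invariant. It gives a model in $\mathcal E$ with $\mathbb Ew\ge b$, a contradiction. Thus $V$ is finite.

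Using the same $q$ from starting points $p$ and $r$ gives paths at distance $e^{-t}\|p-r\|$. Integrating over $t$ shows that $V$ is 1-Lipschitz. Choosing $q_t=e_y$ on $[0,h]$ and optimizing afterwards gives (8). ∎

## 2.2 Models with Zero Gap

**Theorem 1.** *The following are equivalent.*

1. *$\operatorname{Gap}(\pi)=0$.*
2. *$\operatorname{Gap}_S(\pi)=0$ for every kernel spherical score.*
3. *$\mathbb E[S(P,Y)\mid H(P)]=H(P)$ for every kernel score.*
4. *$\mathbb E[S(P,Y)\mid H(P)]=H(P)$ for every proper score.*
5. *$\pi$ is an exponential smoother.*

*Proof.* Assume 5, and let $\Gamma$ be a continuously differentiable function on $\mathbb R$. By (6) and stationarity,
$$\mathbb E\big[\Gamma'(H(P))\,(S(P,Y)-H(P))\big]=\mathbb E\big[\Gamma(H(p_1))-\Gamma(H(p_0))\big]=0.$$
This proves 4. Clearly 4 implies 1 and 3, and 1 implies 2.

Each of 2 and 3 implies, for all $a\in\mathbb R^d$ and integers $j\ge0$,
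$$\mathbb E\big[\langle a,P\rangle^{2j+1}\langle a,e_Y-P\rangle\big]=0.\tag{9}$$
Under 3, use the kernel $a(x)a(y)$. It has $H(p)=-\langle a,p\rangle^2$ and $S(p,y)-H(p)=-2\langle a,p\rangle\langle a,e_y-p\rangle$, and we multiply the latter by $H(p)^j$. Under 2, use the kernel $1+ta(x)a(y)$ with $t>0$. It has
$$S(p,y)-H(p)=-\frac{t\langle a,p\rangle\langle a,e_y-p\rangle}{\sqrt{1+t\langle a,p\rangle^2}},$$
and we expand in powers of $t$ near zero.

Equation (9) is (5) for $F(p)=\langle a,p\rangle^{2j+2}$. These powers span the homogeneous polynomials of positive even degree, and every polynomial agrees on $\Delta$ with such a polynomial. By $C^1$ approximation, (5) holds for all smooth $F$.

Take $w$, $b$ and $V$ as in Lemma 2. By (8), $\partial_yV\le b-w(\cdot,y)$ wherever $V$ is differentiable, hence almost everywhere. Let $Z$ have a smooth density with compact support in the relative interior of $\Delta$. Put $p'=(1-\delta)p+\delta Z$ and $V_\delta(p)=\mathbb EV(p')$. Then $V_\delta$ is smooth and
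$$\partial_yV_\delta(p)=\mathbb E\big[\partial_yV(p')-\delta\langle\nabla V(p'),e_y-Z\rangle\big]\le b-w(p,y)+2\delta.$$
Now (5) gives $\mathbb E_\pi w\le b+2\delta$. Letting $\delta\downarrow0$ and $b\downarrow c(w)$ shows $\operatorname{dist}(\pi,\mathcal E)=0$ by (7). Since $\mathcal E$ is closed, 5 follows. ∎

Statement 3 says that, for every kernel, the regression of kernel score on kernel entropy is the diagonal. Theorem 1 thus gives the exact condition for this form of the alignment discussed by Gruber (2025).

## 2.3 Models with Small Gap

The polynomial approximation above gives no useful control in high dimension. We now replace it by two explicit proper scores. The resulting dependence on $d$ is logarithmic, which matters when the classes are sequences of tokens.

**Theorem 2.** *Every model with $\gamma=\operatorname{Gap}(\pi)$ satisfies*
$$\operatorname{dist}(\pi,\mathcal E)\le\gamma+2\sqrt{\gamma\log(2d)}\le3\sqrt{\gamma\log(2d)}.$$

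*Proof.* Take $w$, $b$ and $V$ as in Lemma 2, and fix $\lambda>0$. Put $\bar p(y)=\frac12p(y)+\frac1{2d}$ and
$$L(p,y)=-\tfrac12\log\bar p(y)-\tfrac1{2d}\sum_z\log\bar p(z)\in[0,\log(2d)].$$
Then $D(p,r):=L(r,p)-L(p,p)=\mathrm{KL}(\bar p\,\|\,\bar r)$, so $L$ is proper. The function $D$ is smooth and jointly convex. Pinsker's inequality gives $D(p,r)\ge\frac12\|p-r\|^2$.

Choose measurably a minimizer $r(p)$ of $V(r)+\lambda L(r,p)$ over $r\in\Delta$. By construction,
$$S(p,y)=V(r(p))+\lambda L(r(p),y)$$
is proper. Its values lie in an interval of length $1+\lambda\log(2d)$.

Fix $p$ and $y$, and write $r=r(p)$. Let $A$ and $B$ be the derivatives at $h=0$ of $D(\Phi_hp,r)$ and $D(p,\Phi_hr)$, respectively. Direct differentiation gives
$$\lambda A=\big(S(p,y)-S(p,p)\big)-\lambda\big(L(p,y)-L(p,p)\big).\tag{10}$$

By minimality of $r$,
$$\lambda D(p,\Phi_hr)-\lambda D(p,r)\ge V(r)-V(\Phi_hr).$$
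Together with (8), this gives $\lambda B\ge w(r,y)-b$. Joint convexity and $D(e_y,e_y)=0$ give $D(\Phi_hp,\Phi_hr)\le e^{-h}D(p,r)$, and hence $A+B\le-D(p,r)$. Therefore
$$w(p,y)-b\le\|p-r\|+\lambda B\le\|p-r\|-\tfrac\lambda2\|p-r\|^2-\lambda A\le\frac1{2\lambda}-\lambda A.$$

Take expectations under $\pi$, and use (10) with the ranges of $S$ and $L$. This yields
$$\mathbb E_\pi w-b\le\frac1{2\lambda}+\gamma+2\lambda\gamma\log(2d).$$
Let $b\downarrow c(w)$, optimize over $\lambda$, and apply (7). The second inequality of the theorem uses $\gamma\le1\le\log(2d)$. ∎

# 3 Bounding Miscalibration via Entropies

Next, we compute how far a smoother can be from calibration. The key observation is that its prediction, read after an exponential waiting time, is calibrated for the present label.

**Theorem 3.** *Every model satisfies*
$$\operatorname{dist}(\pi,\mathcal C)\le\tfrac12+3\sqrt{\operatorname{Gap}(\pi)\log(2d)}.$$
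*For $d\ge5$ and $n=\lfloor(d-1)/2\rfloor$, there is a model with zero gap and*
$$\operatorname{dist}(\pi,\mathcal C)\ge\frac12-\frac{1+\log n}{n}.$$

*Proof.* For the upper bound, by (2) and Theorem 2 it suffices to treat $\pi\in\mathcal E$. In Definition 4, draw an independent standard exponential variable $s$, and put $P'=p_{t+s}$. For bounded Borel $g$, stationarity and (4) give
$$\mathbb E[g(P')e_Y]=\int_0^\infty e^{-s}\,\mathbb E[g(p_t)q_{t-s}]\,ds=\mathbb E[g(p_t)p_t]=\mathbb E[g(P')P'].$$
So $(P',Y)$ is calibrated. By (3), $\mathbb E\|P-P'\|\le\mathbb E[1-e^{-s}]=\frac12$.

For the lower bound, let $\mathcal Y=\mathbb Z/d\mathbb Z$. Let $q_t$ visit the vertices in cyclic order and stay at each for time $\tau$, with a uniformly random phase. Equation (4) defines a smoother, which has zero gap by Theorem 1.

Put $B_y=\{y-n,\dots,y-1\}$. In (4), the current visit has weight at most $\tau$, and the times $s>n\tau$ have weight $e^{-n\tau}$. All remaining weight lies in $B_Y$. Hence $P(B_Y^c)\le\tau+e^{-n\tau}$. For any triple in which $(P',Y)$ is calibrated, (1) gives
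$$1-\mathbb E\|P-P'\|\le\tau+e^{-n\tau}+\mathbb E\sum_y\sum_{z\in B_y}P'(y)P'(z).$$
Since $d\ge2n+1$, the relations $z\in B_y$ and $y\in B_z$ exclude each other. The double sum is therefore at most $\frac12$. Take $\tau=(\log n)/n$. ∎

By Theorem 1, the cyclic model has a perfect regression of loss on entropy for every proper score. Nevertheless, about half of its predicted probability mass has to move before it becomes calibrated.

# 4 Hiding Miscalibration via Sequences

In this section, we show that the assumptions behind the constant $1/2$ are needed, and that Theorem 2 is optimal. Both results use the same construction on sequences.

## 4.1 Lifting a Model

Let $\pi$ be a model on an alphabet $\mathcal Z$ with $\mathbb EP=\mathbb Ee_Y=\nu$. Its **lift** $\pi^{(N)}$ is a model on $\mathcal Z^N$, defined as follows. Draw a level $j$ uniformly from $\{0,\dots,N-1\}$. Given $j$, draw independently a prefix $v\sim\nu^{\otimes j}$, a pair $(P,Y)\sim\pi$, and a suffix $v'\sim\nu^{\otimes(N-j-1)}$. The label is $(v,Y,v')$ and the prediction is
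$$e_v\otimes P\otimes\nu^{\otimes(N-j-1)}.$$
The lifted model knows a prefix, uses $\pi$ for the next symbol, and predicts the marginal afterwards.

**Lemma 3.** *Let $\alpha>0$.*

1. *If $P(Y)\ge\alpha$ almost surely, then $\operatorname{Gap}(\pi^{(N)})\le1/(\alpha N)$.*
2. *If $\min_zP(z)\ge\alpha$ almost surely, then $\operatorname{Gap}(\pi^{(N)})\le\operatorname{Gap}(\pi)/(\alpha^2N)$.*

*Proof.* Let $S$ be a proper score on $\mathcal Z^N$ with values in $[0,1]$. Fixing $v$ and averaging over the suffix gives a proper score $S_v$ on $\mathcal Z$, and
$$\operatorname{Gap}_S(\pi^{(N)})=\mathbb E_v\operatorname{Gap}_{S_v}(\pi).$$
The score $R_v(p,z)=S_v(p,z)-S_v(e_z,z)$ is proper and nonnegative. It has the same gap as $S_v$, because $\mathbb EP=\mathbb Ee_Y$. Put
$$J_v=R_v(\nu,\nu)=H\big(e_v\otimes\nu^{\otimes(N-j)}\big)-\sum_z\nu(z)H\big(e_{vz}\otimes\nu^{\otimes(N-j-1)}\big).$$
The expectations of these terms telescope over $j$, so $\mathbb E_vJ_v\le1/N$. Further,
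$$0\le p(z)R_v(p,z)\le R_v(p,p)\le R_v(\nu,p).\tag{11}$$

In case 1, (11) places both $\mathbb ER_v(P,Y)$ and $\mathbb ER_v(P,P)$ in $[0,J_v/\alpha]$. This proves the claim.

In case 2, all coordinates of $\nu$ are at least $\alpha$, so $R_v(\nu,p)\le J_v/\alpha$. By (11), $R_v$ is at most $J_v/\alpha^2$ on $\Delta_\alpha=\{p:\min_zp(z)\ge\alpha\}$. For $p\notin\Delta_\alpha$, replace $R_v(p,\cdot)$ by a measurably chosen vector of least expected loss under $p$ in the closure of $\{R_v(r,\cdot):r\in\Delta_\alpha\}$. This gives a proper score with values in $[0,J_v/\alpha^2]$ and the same gap. Thus $|\operatorname{Gap}_{S_v}(\pi)|\le J_v\operatorname{Gap}(\pi)/\alpha^2$. ∎

## 4.2 Kernel Scores and Sample-Based Scores

A kernel score has a quadratic entropy. More generally, a score with an unbiased estimator from $m-1$ generations has an entropy that is a polynomial of degree at most $m$.

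**Theorem 4.** *Every model satisfies*
$$\operatorname{dist}(\pi,\mathcal C)\le\tfrac34+\|\mathbb EP-\mathbb Ee_Y\|.$$
*The last term is at most $\operatorname{Gap}(\pi)$, and it vanishes if all kernel scores have zero gap.*

*Conversely, let $m,N\ge1$ and let $\ell>m$ be prime. There is a model with $\ell^{2N}$ classes such that every proper score with polynomial entropy of degree at most $m$ has zero gap, and*
$$\operatorname{Gap}(\pi)\le\frac\ell N,\qquad\operatorname{dist}(\pi,\mathcal C)\ge\frac34-3\sqrt{\frac m\ell}.$$

*Proof.* **Upper bound.** First assume $\mathbb EP=\mathbb Ee_Y$. Given $(P,Y)\sim\pi$, draw $\hat Y\sim P$. Then draw $\hat P$ from the conditional law under $\pi$ of the prediction given the label $\hat Y$. Since $\hat Y$ and $Y$ have the same law, $(\hat P,\hat Y)\sim\pi$.

Put $M=\frac12(P+e_Y)$, and output $(P,M,Y)$ or $(\hat P,M,\hat Y)$ according to a fair coin. Given $(P,Y)$, the output label has law $M$, so $M$ is calibrated. The cost is at most $\frac12\cdot\frac12+\frac12\cdot1=\frac34$.

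In general, a maximal coupling gives a Markov kernel $K$ that maps $\mathbb EP$ to $\mathbb Ee_Y$ and moves mass $\|\mathbb EP-\mathbb Ee_Y\|$. The prediction $PK$ has the correct mean, and $\mathbb E\|P-PK\|$ is at most the moved mass. Now apply (2).

The proper scores $S(p,y)=\mathbf 1_{y\in B}$ show that $\|\mathbb EP-\mathbb Ee_Y\|\le\operatorname{Gap}(\pi)$. Zero gaps for kernel scores give (9) with $j=0$. Subtracting this identity for $a$ from the one for $a+\mathbf 1$ gives $\mathbb EP=\mathbb Ee_Y$.

**Construction.** Let $\mathcal Z=\mathbb F_\ell^2$, and let $g(x)=g_0+\dots+g_mx^m$ have independent uniform coefficients. The prediction is uniform on the graph of $g$, and the label is $(g_m,g(g_m))$. Both means are uniform and $P(Y)=1/\ell$. We use the lift of this model, whose gap is at most $\ell/N$ by Lemma 3.

Let $\hat Y_1,\dots,\hat Y_m$ be independent generations from the prediction. We claim that $(Y,\hat Y_2,\dots,\hat Y_m)$ and $(\hat Y_1,\dots,\hat Y_m)$ have the same law. Before lifting, the first coordinates in either tuple are independent and uniform. Given these and $g_m$, the values of $g$ at the at most $m$ distinct arguments are independent and uniform, by interpolation. This proves the claim, and adding the common prefix and independent suffixes preserves it.

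A polynomial entropy of degree at most $m$ can be written as $H(p)=\mathbb E\,u(\hat Y_1,\dots,\hat Y_m)$ with symmetric $u$. Then $\partial_yH(p)=m\big(\mathbb E\,u(y,\hat Y_2,\dots,\hat Y_m)-H(p)\big)$, so the claim gives $\mathbb E\,\partial_YH(P)=0$. If $p(y)>0$, the point $p+t(e_y-p)$ stays in $\Delta$ for small $t$ of both signs. Since $S(p,\cdot)$ touches $H$ from above at $p$, we get $S(p,y)-H(p)=\partial_yH(p)$. The gap of $S$ therefore vanishes.

**Distance.** Index the lifted predictions by $i=(v,g)$, with level $|v|$. Prediction $p_i$ is uniform on the set $B_i$ of sequences that start with $v$ and continue with a point on the graph of $g$. Its label lies in the subset $A_i\subset B_i$ where this point is $(g_m,g(g_m))$.

Put $\beta=m/\ell$. We have $p_i(A_i)\le\beta$. We also have $p_i(B_j)\le\beta$ whenever $j\ne i$ has at least the level of $i$. Indeed, distinct graphs share at most $m$ points, and a set $B_j$ of higher level fixes the symbol in position $|v|+1$.

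Fix $r\in\Delta$ and $n=\lceil\beta^{-1/2}\rceil$. Let $I$ index the $n$ predictions closest to $r$. For $i\in I$, obtain $C_i$ from $B_i$ by removing $A_i$ and every $B_j$ with $j\in I\setminus\{i\}$ of at least the same level. The sets $C_i$ are disjoint and $p_i(C_i^c)\le n\beta$. With $a_i=r(C_i)$, (1) gives
$$1-\|p_i-r\|\le a_i+n\beta\qquad(i\in I).$$
Some $a_i$ is at most $1/n$, so every $i\notin I$ has $1-\|p_i-r\|\le1/n+n\beta\le3\sqrt\beta$. Put $\varphi(y)=\max\{a_i:i\in I,\ y\in A_i\}$, where an empty maximum is zero. Then
$$\max_{i:\,y\in A_i}\big(1-\|p_i-r\|\big)\le\varphi(y)+3\sqrt\beta.\tag{12}$$

Choose $i_0\in I$ with maximal $a_{i_0}=:a$. Recursively, choose $i_{k+1}$ with maximal $a_{i_{k+1}}$ among the indices in $I$ of lower level than $i_k$. Stop at $i_K$ when there are none. For $i,j\in I$, the set $A_j$ can meet $C_i$ only if $j$ has lower level than $i$. Thus $\varphi\le a_{i_{k+1}}$ on $C_{i_k}$ for $k<K$, and $\varphi=0$ on $C_{i_K}$. It follows that
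$$\sum_yr(y)\varphi(y)\le\sum_{k<K}a_{i_k}a_{i_{k+1}}+a\Big(1-\sum_{k\le K}a_{i_k}\Big)\le a(1-a)\le\frac14.$$

For a calibrated $(P',Y)$, the label has law $r$ given $P'=r$. Averaging (12) therefore gives $1-\mathbb E\|P-P'\|\le\frac14+3\sqrt\beta$. ∎

The two kernel-based families thus behave differently. Correct average entropies certify $3/4$ for kernel scores and $1/2$ for kernel spherical scores. We can also locate the precision that the better constant requires.

**Corollary 1.** *Let $\kappa(d,\gamma)$ be the supremum of $\operatorname{dist}(\pi,\mathcal C)$ over models with $d$ classes and gap at most $\gamma$. If $d\to\infty$ and $\gamma\to0$, then*
$$\kappa(d,\gamma)\to\begin{cases}1/2&\text{if }\gamma\log d\to0,\\3/4&\text{if }\gamma\log d\to\infty.\end{cases}$$

*Proof.* The first case is Theorem 3. In the second case, Theorem 4 gives $\kappa\le\frac34+\gamma$. For the lower bound, fix a prime $\ell$ and take $m=1$ and $N=\lfloor\log d/(2\log\ell)\rfloor$. Adding unused classes preserves both bounds of Theorem 4, and eventually $\ell/N\le\gamma$. Hence $\liminf\kappa\ge\frac34-3/\sqrt\ell$. Let $\ell\to\infty$. ∎

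## 4.3 Optimality of the Stability Bound

Last, we show that neither the square root nor the logarithm in Theorem 2 can be improved.

**Theorem 5.** *There is a universal $c>0$ such that, for all $d\ge4$ and $\gamma\in(0,1]$, some model with $d$ classes and gap at most $\gamma$ satisfies*
$$\operatorname{dist}(\pi,\mathcal E)\ge c\min\{1,\sqrt{\gamma\log d}\}.$$

*Proof.* **Construction.** Take the periodic admissible path with label $1$ on $[0,1)$, label $2$ on $[1,2)$, and label $3$ on $[2,3)$. By (4), its first coordinate is $a=(1-e^{-1})/(1-e^{-3})$ at time $1$, $a/e$ at time $2$, and $a/e^2$ at times $0$ and $3$. All its coordinates lie in $[0.09,0.67]$.

For $s\in[\frac14,\frac34]$, split class $3$ into classes $3$ and $4$ in proportion $s:(1-s)$. This gives admissible paths $p_t^s$ with label laws $q_t^s$. They are affine in $s$, and all coordinates of $p_t^s$ exceed $0.02$.

For an integer $n\ge1$, put $\varepsilon=1/(4n)$ and $s_i=\frac14+(2i-1)\varepsilon$ for $i=1,\dots,n$. Draw $t\in[0,3)$, the index $i$, and a sign uniformly and independently. Draw the label from $q_t^{s_i}$. Predict $p_t^{s_i\pm\varepsilon}$ if $t<1$, and $p_t^{s_i}$ otherwise. Call this model $\pi_\varepsilon$. Without the shift it is a smoother, and the shift is symmetric, so $\mathbb EP=\mathbb Ee_Y$.

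**Gap.** For a proper score with values in $[0,1]$, integrating (6) gives
$$\operatorname{Gap}_S(\pi_\varepsilon)=\frac1{3n}\sum_i\big(\delta_i(1)-\delta_i(0)\big),$$
where
$$\delta_i(t)=\tfrac12H(p_t^{s_i+\varepsilon})+\tfrac12H(p_t^{s_i-\varepsilon})-H(p_t^{s_i}).$$
The function $s\mapsto H(p_t^s)$ is concave and 1-Lipschitz, so its slope decreases by at most $2$ in total. Hence $\sum_i\delta_i(t)\in[-\varepsilon,0]$ and $\operatorname{Gap}(\pi_\varepsilon)\le\frac43\varepsilon^2$.

Let $\pi$ be the lift of $\pi_\varepsilon$ with $N=\lfloor\log_4d\rfloor$, padded with unused classes. Lemma 3 gives $\operatorname{Gap}(\pi)\le C_1\varepsilon^2/N$. Here and below, the constants are universal.

**Distance.** Fix a smooth function $\psi$ that equals $0$ on $(-\infty,0.3]$ and $1$ on $[0.6,\infty)$. Fix a smooth function $\chi$ on $\mathbb R^4$ that equals $1$ near the compact set $\{p_t^s\}$ and has compact support in
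$$\Big\{x:\ \sum_zx_z>0.9,\quad0<x_z<0.9\text{ for all }z\Big\}.$$
Let $\theta(s)=\frac\varepsilon2\big(1+\cos(\omega(s-\frac14))\big)$, with $\omega$ chosen so that the period is $2\varepsilon$. Then $\theta(s_i)=0$, $\theta(s_i\pm\varepsilon)=\varepsilon$ and $|\theta'|\le2$.

For a prefix $v$, let $x^v(p)\in\mathbb R^4$ list the masses that $p$ gives to the four extensions $vz$. Define
$$U(x)=\chi(x)\,\psi(x_1)\,\theta\Big(\frac{x_3}{x_3+x_4}\Big),\qquad F(p)=\sum_{|v|<N}U(x^v(p)).$$
The prefixes of mass above $0.9$ form a chain, and all but the last have an extension of mass above $0.9$. So at most one $x^v(p)$ lies in the support of $\chi$. Consequently, $F$ is smooth and $|\partial_yF|\le C_2$ everywhere.

Let $(p,y)$ be a pair produced by $\pi$, with prefix $v$ and next symbol $z$. Let $p'$ be within a sufficiently small universal distance of $p$, and put $x=x^v(p')$.

- If $z\in\{3,4\}$, then $x_1<0.3$ because $a/e<0.25$. Hence $\partial_yF(p')=0$.
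- If $z\in\{1,2\}$, the ratio $x_3/(x_3+x_4)$ is constant in the direction $e_z-x$. Hence
$$\partial_yF(p')=\psi'(x_1)\,(\mathbf 1_{z=1}-x_1)\,\theta\Big(\frac{x_3}{x_3+x_4}\Big).\tag{13}$$

Both expressions are Lipschitz in $p'$, uniformly in $\varepsilon$ and $N$. Using the bound $C_2$ for distant $p'$, we obtain
$$|\partial_yF(p)-\partial_yF(p')|\le C_3\|p-p'\|\qquad\text{for all }p'\in\Delta.$$

Under $\pi$, only the times $t<1$ contribute to $\mathbb E\,\partial_YF(P)$. At these times $\theta=\varepsilon$, and $\psi$ rises from $0$ to $1$ along the path. Integrating (13) gives $\mathbb E\,\partial_YF(P)=\varepsilon/3$. By (5), the same expectation is zero for every smoother. Therefore $\operatorname{dist}(\pi,\mathcal E)\ge\varepsilon/(3C_3)$.

Choose the smallest $n$ with $C_1\varepsilon^2/N\le\gamma$. Then $\varepsilon\ge\min\{\frac14,\frac12\sqrt{\gamma N/C_1}\}$, which proves the claim. ∎

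# 5 Conclusion and Outlook

## 5.1 Summary

We determined what agreement between entropy and loss certifies about canonical calibration. Exact agreement for all proper scores makes the model an exponential smoother. Agreement up to $\gamma$ places it within order $\sqrt{\gamma\log d}$ of one, and this order is optimal. The resulting sharp constants, taken over all finite label sets, are as follows.

| What is verified | Worst-case distance to calibration |
|---|---|
| The mean prediction equals the label marginal | $3/4$ |
| Zero gap for all kernel scores | $3/4$ |
| Zero gap for all polynomial entropies of degree at most $m$, for any fixed $m\ge1$ | $3/4$ |
| Zero gap for all kernel spherical scores | $1/2$ |
| Zero gap for all proper scores | $1/2$ |

## 5.2 Open Challenges

Our results concern population quantities on finite label sets, and we do not address estimating the gap from data. Definition 3 allows the calibrated prediction to depend on the label. Our lower bounds therefore apply to every post-processing, while our upper bounds do not provide a recalibration procedure. The exact value of $\kappa(d,0)$ for fixed $d\ge3$ remains open, as does the profile of $\kappa(d,\gamma)$ when $\gamma\log d$ tends to a positive constant.
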